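# Strassen Attention Is Strictly Weaker than Third-Order Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Strassen attention (Kozachinskiy et al., 2025) replaces the trilinear logit of third-order attention by a sum of three dot products, and thereby runs in sub-cubic time. We show that this replacement loses expressive power. The separating task is to find, given integer vectors $u,v$ and $n$ labeled candidates $z_1,\dots,z_n$, the label of the candidate maximizing $\sum_i u_iv_iz_{k,i}$. In dimension three, one third-order head of constant size solves it for integers of any magnitude. We prove two unconditional lower bounds for one-layer Strassen Transformers. With infinite precision, they need size $n^{\Omega(1)}$ when the integers are sufficiently large. With $p$ bits of precision, $H$ heads and embedding dimension $d$, they need $Hd(p+\log n)=\Omega(\sqrt n)$ already for integers of $O(\log n)$ bits. Dimension three is the exact threshold: in dimension two, Strassen attention solves the task with constant size.

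## 1 Introduction

**What does the speed of Strassen attention cost?** Third-order attention [6, 16] lets a token attend to pairs of tokens through a trilinear form. Evaluating it directly takes cubic time. Kozachinskiy et al. [12] proposed Strassen attention, which uses a sum of pairwise dot products instead and can be evaluated by fast matrix multiplication. They showed that one layer of constant size solves Match3 and three composition tasks, all of which are hard for standard attention. On these tasks, nothing is lost by abandoning the trilinear form. We ask whether this is always so.

**Known limitations of attention.** Lower bounds for one layer of standard attention come from communication complexity [15, 16], from polynomial degree [10], and from the split VC dimension [12], which applies at infinite precision. Dooley et al. [7] extend the VC approach to several layers of standard attention. The main theorem of [12] concerns computation in an auxiliary token, whose query is fixed. In that setting our two mechanisms are equivalent (Proposition 4.2), so a different argument is needed.

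The closest work is that of Chakrabarti, Pitassi and Alman [5]. They place both mechanisms in a common family and compare its members by running time and by the tasks they perform. Alman and Song [1] rule out truly sub-cubic algorithms for third-order attention in logarithmic dimension, assuming the Strong Exponential Time Hypothesis. This is conditional evidence against an efficient simulation. To our knowledge, no unconditional separation of the two mechanisms was known at any precision.

**Our contributions.** We study *trilinear retrieval*, the task in the abstract. It is relation prediction with the DistMult score for knowledge graphs [19], an area that [12] suggests as an application.

- **We separate the mechanisms at infinite precision.** The model is that of [12], with real weights, arbitrary positional encodings, and an output MLP of any depth.

  ***Main Theorem.*** *Three-dimensional trilinear retrieval is solved by a one-layer third-order Transformer of constant size. Over a sufficiently large finite range of integers, every one-layer Strassen Transformer that solves it has size $n^{\Omega(1)}$.*

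- **We separate them on short integers.** If the integers have $O(\log n)$ bits and the head outputs are accurate to $p$ bits, then $Hd(p+\log n)=\Omega(\sqrt n)$. This holds even with an arbitrary function in place of the MLP.

- **We locate the threshold.** Strassen attention solves the two-dimensional task with constant size. It also handles the TransE score [4] in every fixed dimension.

**Paper organization.** Section 2 fixes the model and the task. Section 3 proves both lower bounds. Section 4 gives the third-order construction, and Section 5 gives the Strassen constructions. Section 6 discusses what remains open.

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$, and let $\odot$ be the coordinatewise product. Token $k$ is embedded as $e_k\in\mathbb R^d$ by an arbitrary function of its position and symbol. In both mechanisms, a head outputs at token $i$ the vector

$$\frac{\sum_{\ell,k}\exp(\mathrm{logit}(i,\ell,k))\,(V_1e_\ell\odot V_2e_k)}{\sum_{\ell,k}\exp(\mathrm{logit}(i,\ell,k))}.$$

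Let $f_i,g_\ell,h_k$ be linear images of $e_i,e_\ell,e_k$, with the usual scaling absorbed into them. The logit is

$$f_i\cdot(g_\ell\odot h_k)\quad\text{(third-order)},\qquad f_i\cdot g_\ell+g_\ell\cdot h_k+h_k\cdot f_i\quad\text{(Strassen)}.$$

The *weight* of the pair $(\ell,k)$ is the exponential of its logit, and its *value* is $V_1e_\ell\odot V_2e_k$. Its *contribution* is $\text{weight}\cdot(\text{value},1)\in\mathbb R^{d+1}$. A head adds up all contributions and divides by the last coordinate.

**Definition 2.1** ([12]). A one-layer Transformer with $H$ heads applies a linear map to the concatenated head outputs, adds $e_i$, and applies a ReLU network with $P$ parameters. It answers $1$ if the result is positive and $0$ otherwise. Its *size* is $\max\{H,d,P\}$.

**Definition 2.2.** The task $\mathrm{Ret}_r[n,M]$ has $n+2$ tokens. Token $0$ holds $u$, token $*$ holds $v$, and token $k\in[n]$ holds $z_k$ and a label in $\{0,1\}$. All vectors lie in $\{-M,\dots,M\}^r$. The *score* of $k$ is $(u\odot v)\cdot z_k$. The *winner* is the candidate with the largest score, with ties going to the last one. Its label must be output at token $0$.

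We use four standard results.

- **Product Ramsey theorem** [9]. Fix $a_1,\dots,a_n$, $q'$, and a number of colors. For large $q$, color the tuples $(S_1,\dots,S_n)$ with $S_i\subseteq[q]$ and $|S_i|=a_i$. Then there are sets $I_i$ of size $q'$ such that all tuples with $S_i\subseteq I_i$ have the same color.
- **Tarski–Seidenberg theorem** [3]. Membership in a set that is first-order definable over the ordered field $\mathbb R$ is determined by the signs of finitely many polynomials.
- **Warren's bound** [3, 18]. Any $S$ polynomials of degree at most $\Gamma$ on $\mathbb R^D$ realize $O_{\Gamma,D}(S^D)$ sign patterns in $\{-,0,+\}^S$.
- **Goldberg–Jerrum bound** [8, Theorem 2.3]. If a class has $k$ real parameters and membership is decided by $t$ arithmetic operations and comparisons, its VC dimension is $O(kt)$.

## 3 Limitations of Strassen Attention via Checkerboards

**Example.** Let $u,v\in\{(1,1,1),(1,2,4)\}$, and take the candidates $(0,0,0)$ and $(9,-9,2)$. The first always has score $0$. The scores of the second are:

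| | $v=(1,1,1)$ | $v=(1,2,4)$ |
|---|---|---|
| $u=(1,1,1)$ | $2$ | $-1$ |
| $u=(1,2,4)$ | $-1$ | $5$ |

The signs form a checkerboard. In a Strassen head, the difference between the logits of $(*,1)$ and $(*,2)$ is a function of $u$ plus a function of $v$. Its two diagonal sums are equal, so it cannot have these signs.

This shows that one head cannot always attend to the winner. We must also exclude solutions that use many heads, cancellations between them, or the pairs formed by two candidates.

### 3.1 The hard inputs

Fix integers $m,N,Q$, and put

$$L=24mN,\qquad I=\{1+i/L: i\in[N]\},\qquad Z=[Q]^3,\qquad \Omega=I\times I\times Z.$$

We identify a triple $z$ with the polynomial $z(t)=z_0+z_1t+z_2t^2$. For $x,y\in I$ we have $1<xy\le1+\frac1{8m}$. We say that $z'$ is *below* $z$ at $(x,y)$ if $z'(xy)<z(xy)$.

For $x,y\in I$ and $j\in[m]$, the *query* $(x,y,j)$ is

$$u=(1,X,X^2),\qquad v=(1,Y,Y^2),\qquad\text{where } X=Lx,\quad Y=(m+j)Ly.$$

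The score of a candidate is then its polynomial evaluated at $\tau=XY$. Writing $\tau_j=(m+j)L^2$, we have $\tau=\tau_jxy$ and $0<\tau-\tau_j\le L^2/4$.

We use $m$ disjoint groups of candidate positions. A position in group $i$ *holds* $z\in Z$ if its vector is the integer polynomial

$$\tau_i^2\,z(\tau/\tau_i)+54Qm^2\big(\tau^2-(\tau-\tau_i)^2\big)$$

in the variable $\tau$. A position is *blank* if its vector and label are zero. Positions outside the groups are blank. All entries are bounded by a polynomial in $m,N,Q$.

Consider the query $(x,y,j)$. The first term above lies in $(0,27Qm^2L^4]$. The quantity $(\tau-\tau_i)^2$ is at most $L^4/16$ for $i=j$, and at least $9L^4/16$ otherwise. So a non-blank position in group $j$ has a positive score that exceeds every score in the other groups. This gives:

**(F1)** If group $j$ is not entirely blank, the winner is its non-blank position with the largest $z(xy)$, with ties going to the last one.

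A *channel* consists of a Strassen head, an index $j\in[m]$, and one of the two orders $(*,k)$ and $(k,*)$. It assigns a logit, a weight and a contribution to every candidate position $k$. Two more facts follow from the definitions.

**(F2)** For each head, add the contributions of the pairs avoiding $*$. The resulting vector $U\in\mathbb R^{H(d+1)}$ does not depend on $j$.

**(F3)** Fix a channel, a position and a label. When the position holds $z$, its logit has the form
$$\pi_1(x,z)+\pi_2(y,z)+\pi_3(x,y).\tag{1}$$
Each coordinate of its value is a function of $y$ times a function of $z$.

Our inputs contain checkerboards on every rectangle.

**Lemma 3.1.** *Let $0<\theta\le1$ and $W=200/\theta^2$. Let $x_1,x_2,y_1,y_2\in I$ satisfy $x_2-x_1\ge\theta$ and $y_2-y_1\ge\theta$. There is a $\gamma\in\mathbb Z^3$ such that:*

1. *$\gamma(x_1y_1),\gamma(x_2y_2)>4$ and $\gamma(x_1y_2),\gamma(x_2y_1)<-4$;*
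2. *for every $q$, each subset of $[q]^3$ of density above $3W/q$ has two points differing by a positive integer multiple of $\gamma$.*

*Proof.* Both $x_1y_2$ and $x_2y_1$ lie in $[x_1y_1+\theta,\ x_2y_2-\theta]$. Hence
$$(t-x_1y_1-\theta/2)(t-x_2y_2+\theta/2)$$
has the required signs, with absolute values at least $\theta^2/4$. Its coefficients are at most $3$ in absolute value. Multiply it by $64/\theta^2$ and round the coefficients to obtain $\gamma$. Since $1+t+t^2<4$ on our range, rounding changes each value by less than $2$. This proves (1).

The coefficients of $\gamma$ are at most $W$ in absolute value. Partition $[q]^3$ into maximal progressions with difference $\gamma$. Each starts at a point $z$ with $z-\gamma\notin[q]^3$, so there are at most $3Wq^2$ of them. This proves (2). ∎

### 3.2 Main Theorem

**Theorem 3.2.** *There is an absolute constant $c_0$ such that for every $s\ge2$ there is an $M(s)$ with the following property. If $n\ge s^{c_0}$ and $M\ge M(s)$, then no one-layer Strassen Transformer of size at most $s$ solves $\mathrm{Ret}_3[n,M]$, even with infinite precision.*

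We need three lemmas. The first two show that the contribution of a candidate is often a bounded combination of contributions of candidates below it. The third uses such lower candidates to hide a change of winner.

Say that $F\colon\Omega\to\mathbb R$ has *rank at most $r$* if the matrix $F(\cdot,\cdot,z)$ has rank at most $r$ for every $z$. In the next two lemmas, $m$ is fixed and $Q=N!$. The constants, and the threshold for "large $N$", do not depend on the functions or sets involved.

**Lemma 3.3.** *For all $r\ge1$ and $\delta>0$ there are $K,\delta'>0$ such that the following holds for large $N$. Let $F$ have rank at most $r$ and be nonzero on a set $G\subseteq\Omega$ of density at least $\delta$. Then there are $b\in Z$ and $G'\subseteq G$ of density at least $\delta'$ in $\Omega$ such that every $(x,y,z)\in G'$ satisfies*
$$(x,y,b)\in G,\qquad b(xy)<z(xy),\qquad |F(x,y,z)|\le K|F(x,y,b)|.\tag{2}$$

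*Proof.* Put $K=(r+1)!$. Call a $2\times2$ matrix $A$ with nonzero entries *balanced* if its cross-ratio $|A_{11}A_{22}|/|A_{12}A_{21}|$ lies in $[1/K,K]$.

For some $k=k(r)$, every $k\times k$ matrix of rank at most $r$ with nonzero entries has a balanced submatrix. Otherwise the product Ramsey theorem gives an $(r+1)\times(r+1)$ submatrix whose cross-ratios all exceed $K$, possibly after reversing its columns. Undoing an inversion of a permutation then multiplies the absolute value of its term in the determinant by more than $K$. So the diagonal term exceeds all the others combined, and the determinant is nonzero. This contradicts the rank bound.

Choose $x_1,\dots,x_k,y_1,\dots,y_k\in I$ and $z\in Z$ independently and uniformly. By repeated use of Jensen's inequality, all $k^2$ triples $(x_a,y_{a'},z)$ lie in $G$ with probability at least $\delta^{k^2}$. Fix $\theta>0$ so small that, for large $N$, the probability that two of the $x$'s or two of the $y$'s are within $\theta$ is at most $\delta^{k^2}/2$.

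Call $z$ *good* for a rectangle $(x_1,x_2,y_1,y_2)$ if both sides have length at least $\theta$, all four triples lie in $G$, and $F(\cdot,\cdot,z)$ is balanced on the rectangle. By a union bound, a random $z$ is good for a random rectangle with probability at least $\delta_1=\delta^{k^2}/(2k^4)$. So for at least a $\delta_1/2$ fraction of rectangles, the good $z$ have density at least $\delta_1/2$.

Fix such a rectangle, order its sides, and take $\gamma,W$ from Lemma 3.1. Fix an integer $q>12W/\delta_1$, which divides $Q$ for large $N$. Cut $Z$ into $q^3$ equal cubes. In at least a $\delta_1/4$ fraction of them, the good points have density at least $\delta_1/4$. By Lemma 3.1, the indices of two such cubes differ by $\lambda\gamma$ for an integer $\lambda\ge1$. For $z$ in the first and $z'$ in the second,
$$z'-z=(Q/q)(\lambda\gamma+\xi),\qquad \xi\in(-1,1)^3.$$
Since $|\xi(t)|<4$, the polynomial $z'-z$ has the checkerboard signs of $\gamma$.

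Let these $z,z'$ be good. Suppose that at every corner, $|F|$ at the higher of the two exceeds $K$ times $|F|$ at the lower. Then the cross-ratio for $z'$ exceeds $K^4$ times that for $z$, which is impossible because both are balanced. So (2) holds at some corner, with $b$ the lower of the two.

This happens for a random rectangle and a random pair $z,z'$ with probability at least $\delta_2=(\delta_1/2)(\delta_1/4q^3)^2$. There are eight choices of a corner and an order of the pair, and each gives a uniformly distributed quadruple. Hence at least a $\delta_2/8$ fraction of all $(x,y,z,b)$ satisfy $(x,y,z)\in G$ and (2). Fix the best $b$. ∎

**Lemma 3.4.** *For all $\rho,r$ and $\delta>0$ there are $K,\delta'>0$ such that the following holds for large $N$. Let each coordinate of $\nu\colon\Omega\to\mathbb R^\rho$ have rank at most $r$, and let $G\subseteq\Omega$ have density at least $\delta$. Then there are $B\subseteq Z$ with $|B|\le\rho$, and $G'\subseteq G$ of density at least $\delta'$ in $\Omega$, such that for every $(x,y,z)\in G'$:*

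1. *each $b\in B$ is below $z$ at $(x,y)$ and has $(x,y,b)\in G$;*
2. *$\nu(x,y,z)=\sum_{b\in B}\alpha_b\,\nu(x,y,b)$ for some coefficients with $\sum_b|\alpha_b|\le K$.*

*Proof.* We use Gaussian elimination, by induction on $\rho$ for all $r$ and $\delta$. For $\rho=0$, take $B=\emptyset$ and $G'=G$. Otherwise let $F$ be the first coordinate. If $F$ vanishes on at least half of $G$, apply the induction hypothesis to that part and the other coordinates.

If not, apply Lemma 3.3 to the part where $F\neq0$, obtaining $b_0$, a set $G_0$, and a constant $K_0$. Omitting $x,y$ from the notation, define
$$\nu'(z)=F(b_0)\nu(z)-F(z)\nu(b_0).$$
Its first coordinate is zero. The others have rank at most $2r^2$, since rank is submultiplicative under entrywise products. The induction hypothesis on $G_0$ gives $B',G',K'$ with $\nu'(z)=\sum_{b\in B'}\alpha_b\nu'(b)$ on $G'$. Therefore
$$\nu(z)=\sum_{b\in B'}\alpha_b\nu(b)+\frac{F(z)-\sum_{b\in B'}\alpha_bF(b)}{F(b_0)}\,\nu(b_0).$$
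The triples with third coordinate $z$ or $b\in B'$ lie in $G_0$. So the last coefficient is at most $K_0(1+K')$ in absolute value. Take $B=B'\cup\{b_0\}$. ∎

The next lemma concerns sums of arbitrary vectors, without the continuity assumed in lower bounds for sum-decompositions such as [17]. Its final count is a finite version of an idea from the theory of dp-rank: a point of $\mathbb R^D$ can break the indiscernibility of at most $D$ mutually indiscernible sequences [11]. We write $\partial_w$ for the derivative in direction $w$.

**Lemma 3.5.** *For all $D,\Gamma,S,\rho,n_0$ there is a $q$ with the following property. Let $\mathcal P$ consist of at most $S$ polynomials of degree at most $\Gamma$ on $\mathbb R^D$. Let $E_k(i,c),w_k\in\mathbb R^D$ be given for $k\in[n_0]$, $i\in[q]$, $c\in[\rho]$. Suppose that*
$$|\varphi(w_k)|\le\varepsilon\max_c\big|\varphi\big(E_k(i',c)-E_k(i,c)\big)\big|\tag{3}$$
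*for all $k$, all $i<i'$, and all linear functionals $\varphi$. Then there are $J\subseteq[n_0]$ with $|J|\le D(D+1)$, and a point $a=\sum_{k\in J}E_k(i_k,c_k)$, such that*
$$|\partial_{w_k}\Psi(a)|\le2\Gamma D\varepsilon\,|\Psi(a)|\qquad\text{for all }\Psi\in\mathcal P,\ k\notin J.\tag{4}$$

*Proof.* **Choosing the positions.** Given indices $i_k<i_k'$ for every $k$, put $\Delta_{k,c}=E_k(i_k',c)-E_k(i_k,c)$. Select $D+1$ families of these vectors in turn. Each family is linearly independent, uses at most one vector per position $k$, and avoids the positions of earlier families. Subject to this, it has the largest cardinality and then spans the largest volume.

If $k$ is never selected, every $\Delta_{k,c}$ is a combination of each family with coefficients in $[-1,1]$. Otherwise we could enlarge that family, or increase its volume by an exchange. So for each family, (3) gives
$$|\varphi(w_k)|\le D\varepsilon\max_{\Delta\text{ in the family}}|\varphi(\Delta)|.\tag{5}$$

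By the product Ramsey theorem, we may shrink the index set of each position so that the selected pairs $(k,c_k)$, and their division into families, do not depend on the indices. Let $J$ be the set of selected positions. Write
$$a(\mathbf i)=\sum_{k\in J}E_k(i_k,c_k),\qquad \Delta_k(l,l')=E_k(l',c_k)-E_k(l,c_k).$$

**Counting roots.** Let $R_\Psi(a,\Delta)$ be the number of complex roots of $t\mapsto\Psi(a+t\Delta)$ with $\operatorname{Re}t>-1/2$, counted with multiplicity. Set it to $0$ if the polynomial vanishes identically.

An index $i_k$ has five possible locations relative to a pair $l<l'$. Apply the product Ramsey theorem once for each $\Psi$, each $k\in J$, and each location. Afterwards, $R_\Psi(a(\mathbf i),\Delta_k(l,l'))$ depends only on $\Psi$, $k$, and that location. Renumber each remaining index set as $[q']$. By taking $q$ large, we can make $q'$ as large as we wish.

We claim that $a=a(1,\dots,1)$ works. Suppose (4) fails for some $\Psi$. Apply (5) to the differential of $\Psi$ at $a$. Each of the $D+1$ families then has a position $k$ with
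$$|\partial_\Delta\Psi(a)|>2\Gamma|\Psi(a)|,\qquad\Delta=\Delta_k(1,2).$$
Choose one such position in each family and call it *special*.

For a special $k$, the polynomial $\psi(t)=\Psi(a+t\Delta)$ is nonzero and has a root with $|t|<1/2$. Otherwise $|\psi'(0)/\psi(0)|$, which is at most the sum of the reciprocal moduli of the roots, would be at most $2\Gamma$. Replacing $a$ by $a+\Delta$ shifts all roots by $-1$, so
$$R_\Psi(a,\Delta)>R_\Psi(a+\Delta,\Delta).$$
But $a+\Delta$ is obtained from $a$ by changing $i_k$ from $1$ to $2$. Thus the locations $i_k=l$ and $i_k=l'$ give different root counts.

**Counting points.** Let the special indices range over $\{2,\dots,q'-1\}$, and keep the others equal to $1$. For special $k$, the sequence
$$l\longmapsto R_\Psi\big(a(\mathbf i),\Delta_k(l,l+1)\big)$$
changes value at most three times, and it does change between $l=i_k-1$ and $l=i_k$. So it determines $i_k$ up to three possibilities. The table of these $D+1$ sequences therefore takes at least $((q'-2)/3)^{D+1}$ values.

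On the other hand, the root count is first-order definable from the coefficients. By Tarski–Seidenberg, each entry of the table is determined by the signs of boundedly many polynomials of bounded degree in $a(\mathbf i)\in\mathbb R^D$. Warren's bound allows only $O_{\Gamma,D}(q'^D)$ tables. This is a contradiction for large $q'$. ∎

*Proof of Theorem 3.2.* There are finitely many architectures of size at most $s$, so we may fix one. The constants in Step 1 depend only on it. We then take $N$ large and $Q=N!$, and let $M(s)$ bound the entries of the hard inputs. Suppose that a Transformer with this architecture solves the task.

**Step 1: removing $U$.** Fix $x,y$ and the candidates. Let $\Lambda_j\in\mathbb R^{H(d+1)}$ collect, for each head, the total contribution of the pairs containing $*$ on the query $(x,y,j)$. By (F2), the answer to that query is $\Phi(U+\Lambda_j)$. Here $\Phi$ divides by the denominators and runs the rest of the Transformer. We set it to $0$ if a denominator vanishes.

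The function $\Phi$ uses $s^{O(1)}$ operations and $s^{O(1)}$ real parameters, including $e_0$. By Goldberg–Jerrum, we can choose $m=s^{O(1)}$ larger than the VC dimension of $\{\Phi(U+\cdot)\}_U$ for all values of these parameters. Put $D=mH(d+1)$. For $\Lambda=(\Lambda_1,\dots,\Lambda_m)\in\mathbb R^D$, define
$$\mathrm{Pat}(\Lambda)=\big\{\big(\Phi(U+\Lambda_1),\dots,\Phi(U+\Lambda_m)\big):U\in\mathbb R^{H(d+1)}\big\}.$$
Then
$$\mathrm{Pat}(\Lambda)\neq\{0,1\}^m\quad\text{for every }\Lambda.\tag{6}$$

Apply Tarski–Seidenberg with the parameters of $\Phi$ as free variables. It shows that $\mathrm{Pat}(\Lambda)$ is determined by the signs of at most $S_0$ polynomials of degree at most $\Gamma$ in $\Lambda$, where $S_0,\Gamma\ge1$ depend only on the architecture.

Give each group $D(D+1)+1$ *ordinary* positions with label $1$, followed by one position with label $0$. This uses $s^{O(1)}$ positions, which determines $c_0$. Let $n_0$ be the number of ordinary positions, and put
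$$\rho=1+2Dn_0,\qquad S=S_0(n_0+1)^\Gamma,\qquad\eta=\frac1{16m\Gamma D}.$$
Take $q$ from Lemma 3.5.

**Step 2: choosing the candidates.** Define $\nu\colon\Omega\to\mathbb R^\rho$ as follows. One coordinate equals $1$. The others list, for each channel and ordinary position, the contribution of that position when it holds $z$, divided by $\exp(\pi_3(x,y))$. By (F3), every coordinate has rank at most one.

Start with $G_1=\Omega$. For $i=1,\dots,q$, apply Lemma 3.4 to $G_i$, obtaining $B_i$ and $G_i'$. Choose a coefficient vector $\alpha$ for each triple in $G'_i$. These vectors lie in a bounded set. By pigeonholing, there is a subset $G_{i+1}\subseteq G_i'$ on which they are pairwise within $\eta$ in $\ell_1$. The density of $G_{i+1}$ is bounded below independently of $N$.

A level set of $z\mapsto z(xy)$ has density at most $1/Q$. So for large $N$ there are triples
$$(x,y,z^-),\ (x,y,z^+)\in G_{q+1}\qquad\text{with }z^-(xy)<z^+(xy).$$
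Fix this $x,y$. Every member of every $B_i$ is below $z^-$. Because of the constant coordinate, each coefficient vector sums to $1$. In particular $B_i$ is nonempty, and we list it with repetitions as $b_{i,1},\dots,b_{i,\rho}$.

Let $\varphi$ be a linear functional, and abbreviate $\varphi(z)=\varphi(\nu(x,y,z))$. Put $o_i=\max_{b,b'\in B_i}|\varphi(b)-\varphi(b')|$. The difference of two coefficient vectors on $G_{i+1}$ has sum zero and norm at most $\eta$. Hence
$$|\varphi(z)-\varphi(z')|\le\eta\,o_i\qquad\text{whenever }(x,y,z),(x,y,z')\in G_{i+1}.$$
This applies to $z^\pm$, and to the members of $B_{i'}$ for $i'>i$. The triangle inequality gives
$$o_i\le2\max_c|\varphi(b_{i',c})-\varphi(b_{i,c})|+\eta\,o_i.$$
As $\eta\le1/2$, we conclude that
$$|\varphi(z^+)-\varphi(z^-)|\le4\eta\max_c|\varphi(b_{i',c})-\varphi(b_{i,c})|.\tag{7}$$

**Step 3: hiding the winners.** Let $C_k(z)\in\mathbb R^D$ be the amount that the ordinary position $k$ adds to $\Lambda$ when it holds $z$. It is a linear image of $\nu(x,y,z)$. By (7), the vectors
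$$E_k(i,c)=C_k(b_{i,c})-C_k(z^-),\qquad w_k=C_k(z^+)-C_k(z^-)$$
satisfy (3) with $\varepsilon=4\eta$.

Let $\Lambda^0$ be the value of $\Lambda$ when every position in every group holds $z^-$. Let $\mathcal P$ consist of the polynomials determining $\mathrm{Pat}(\Lambda^0+\cdot)$ and their iterated derivatives, up to order $\Gamma$, in the directions $w_k$. Then $|\mathcal P|\le S$. Lemma 3.5 gives $J$ and $a=\sum_{k\in J}E_k(i_k,c_k)$ with
$$|\partial_{w_k}\Psi(a)|\le\frac{|\Psi(a)|}{2m}\qquad(\Psi\in\mathcal P,\ k\notin J).$$

Each group $j$ has an ordinary position $k_j\notin J$. For $\beta\in\{0,1\}^m$, put $w_\beta=\sum_j\beta_jw_{k_j}$. Iterating the last inequality in Taylor's formula gives
$$|\Psi(a+w_\beta)-\Psi(a)|\le\sum_{t\ge1}\frac{2^{-t}}{t!}\,|\Psi(a)|=(\sqrt e-1)\,|\Psi(a)|.$$
So $\Psi(a+w_\beta)$ has the sign of $\Psi(a)$, including when that sign is zero. Therefore
$$\mathrm{Pat}(\Lambda^0+a+w_\beta)=\mathrm{Pat}(\Lambda^0+a)\quad\text{for all }\beta.$$

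Now let each $k\in J$ hold $b_{i_k,c_k}$, and let $k_j$ hold $z^+$ whenever $\beta_j=1$. All other positions in the groups hold $z^-$. This input has $\Lambda=\Lambda^0+a+w_\beta$. By (F1), query $j$ is won by $k_j$ if $\beta_j=1$, and by the last position of group $j$ otherwise. Its answer is thus $\beta_j$. Hence every $\beta$ belongs to $\mathrm{Pat}(\Lambda^0+a)$, contradicting (6). ∎

**Remark 3.6.** If $M$ is large enough in terms of $n$, the theorem gives size $n^{\Omega(1)}$. It also shows that the size needed for $\mathrm{Ret}_3[n,n]$ tends to infinity. The proof uses the heads only through (F2) and (F3). So each of the three dot products may be replaced by an arbitrary function of its two tokens.

### 3.3 A lower bound for short integers

We now bound the accuracy with which head outputs are read. A Transformer solves a task *with $p$ bits*, for $p\ge1$, if:

- all entries of all values are at most $2^p$ in absolute value;
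- its answer remains correct whenever each coordinate of each head output is changed by at most $2^{-p}$.

Embeddings and logits are still unrestricted real numbers. The second condition holds, for example, when the Lipschitz constant of the computation after the heads, in the maximum norm, is less than $2^p$ times its output margin.

**Theorem 3.7.** *There is an absolute constant $c_1$ such that every one-layer Strassen Transformer solving $\mathrm{Ret}_3[n,n^{c_1}]$ with $p$ bits satisfies*
$$Hd(p+\log n)=\Omega(\sqrt n).$$
*This remains true with an arbitrary function in place of the output MLP.*

We use the rectangle count familiar from multiparty communication [2]. The final step combines the ideas of augmented indexing [13] and of defeating a short hint with many instances [14].

Let $\pi$ be a function of the form (1). Call $(x,y,z)$ a *record* of $\pi$ if $\pi(x,y,z)>\pi(x,y,z')$ for every $z'$ below $z$ at $(x,y)$.

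**Lemma 3.8.** *If $Q=600L^2N$, the records of $\pi$ have density at most $(3/N)^{1/4}$ in $\Omega$.*

*Proof.* Let their density be $\delta$. For uniform $x_1,x_2,y_1,y_2,z$, all four triples are records with probability at least $\delta^4$, by Cauchy–Schwarz. The rectangle is degenerate with probability at most $2/N$.

Fix a nondegenerate rectangle, order its sides, and apply Lemma 3.1 with $\theta=1/L$. Suppose more than a $1/N$ fraction of all $z$ are records at all four corners. Then two of them satisfy $z'=z+\lambda\gamma$ with $\lambda\ge1$. The function $\pi(\cdot,\cdot,z')-\pi(\cdot,\cdot,z)$ is positive on one diagonal and negative on the other. By (1), its two diagonal sums are equal, a contradiction. Thus $\delta^4\le3/N$. ∎

*Proof of Theorem 3.7.* Let $n$ be large, and put $m=\lfloor\sqrt n\rfloor$, $N=n^9$, $Q=600L^2N$. The hard inputs then have polynomially bounded entries. Use $m$ groups of $m$ positions. We may assume $H\le m/8$, so there are $2Hm\le m^2/4$ channels.

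Each choice of a channel, a position and a label gives a logit of the form (1). There are at most $n^2/2$ choices. By Lemma 3.8 and a union bound, some $(x,y,z)$ is a record for none of them. Fix it.

**Anchors.** Process the channels in turn. For channel $\kappa$, choose an unused position in the groups, a label, and a $z'$ below $z$ so as to maximize the weight in $\kappa$. Place this candidate permanently, and call its weight $\omega_\kappa$. Call the remaining positions in the groups *free*.

Since $z$ is not a record, a free position holding $z$, with either label, has weight at most $\omega_\kappa$ in every channel $\kappa$. We placed at most $m^2/4$ anchors. So we can select $\mu=\lfloor m/2\rfloor$ groups, and $\mu$ free positions in each.

For $t\in[\mu]$ and $\sigma\in\{0,1\}^{\mu\times t}$, let the first $t$ selected positions of each selected group hold $z$, with labels given by $\sigma$. Call these positions *active*, and leave all other free positions blank. By (F1), the answers to the $\mu$ selected queries form the last column of $\sigma$.

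**Two summaries.** Put $\eta=2^{-2p}/(6n)$. For each channel $\kappa$ and active position, divide the contribution by $\omega_\kappa$ and round its entries to the nearest multiples of $\eta$. Sum the results over the active positions. The list of these sums, over all channels, is the *sketch* of $\sigma$.

For each head, let $\omega$ be the largest weight of a pair avoiding $*$. For fixed $t$, it is determined by two positions and their labels, so it has at most $4(n+1)^2$ possible values. Record $\omega$, together with this head's part of $U/\omega$, rounded in the same way. These data, over all heads, form the *code* of $\sigma$.

Every rounded number is at most $(n+1)^22^p+\eta$ in absolute value. So for some $B=O(Hd(p+\log n))$ and each $t$, there are at most $2^{mB}$ sketches and at most $2^B$ codes.

Suppose two labelings with the same $t$ have the same sketch and code. Fix a head and a query, with channels $\kappa,\kappa'$. The total contributions for the two labelings differ in each coordinate by at most
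$$\eta\omega+n\eta(\omega_\kappa+\omega_{\kappa'}).$$
Each of $\omega,\omega_\kappa,\omega_{\kappa'}$ is a term in both softmax denominators. Hence the head outputs differ in each coordinate by at most
$$(2n+1)\,\eta\,(1+2^p)\le2^{-p}.$$
Token $0$ is the same in both inputs, so the answers agree. Thus the sketch and the code determine the last column of $\sigma$.

**Counting sketches.** Let $N_t$ be the number of sketches attained with $t$ columns, and put $N_0=1$. A sketch with $t$ columns is a sketch with $t-1$ columns plus a vector determined by the last column. Each resulting sketch is compatible with at most $2^B$ last columns. Together with the column, it determines the previous sketch. Therefore
$$N_t\ge2^{\mu-B}N_{t-1}.$$
It follows that $\mu(\mu-B)\le\log_2N_\mu\le mB$. Since $m\le3\mu$, we obtain $B\ge\mu/4$. ∎

## 4 Third-Order Attention: A Constant-Size Solution

In our constructions, the embedding uses separate coordinates for the three kinds of tokens. It also contains a constant coordinate, and zero coordinates that receive the head outputs.

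**Theorem 4.1.** *For all $r,n,M$, the task $\mathrm{Ret}_r[n,M]$ is solved with $2$ bits by a one-layer third-order Transformer with one head and size $O(r)$.*

*Proof.* For parameters $A,\lambda>0$, set
$$f_0=\lambda\big((n+1)u,\,1\big),\qquad g_*=(v,1),\qquad h_k=(z_k,\,A+k)\quad(k\in[n]).$$
Let all other $g_\ell$ and $h_k$ be zero. For a candidate $k$, the pair $(*,k)$ has logit
$$\lambda\big((n+1)(u\odot v)\cdot z_k+A+k\big).$$
Every other pair has logit zero. For large $A$, the unique maximum is the pair formed by $*$ and the winner. For large $\lambda$, this pair has at least $99\%$ of the total weight.

In one coordinate, let the value of $(\ell,k)$ be $1$ or $-1$ according to the label of $k$, and $0$ if $k$ is not a candidate. That coordinate of the output is within $0.02$ of the correct sign, and the MLP returns it. ∎

Theorems 3.2 and 4.1 prove the Main Theorem. The following observation shows that the separation is a strict inclusion, and that it requires a varying query.

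**Proposition 4.2.** *Third-order attention simulates Strassen attention with a constant-factor increase in size. The converse holds when the output token has a fixed embedding.*

*Proof.* With $\mathbf 1$ the all-ones vector,
$$f\cdot g+g\cdot h+h\cdot f=(f,\mathbf 1,f)\cdot\big((g,g,\mathbf 1)\odot(\mathbf 1,h,h)\big).$$
If $f$ is fixed, then $f\cdot(g_\ell\odot h_k)=(f\odot g_\ell)\cdot h_k$ is a Strassen logit with zero query vector. ∎

## 5 Disentangling Easy and Hard Retrieval Tasks

The lower bounds depend both on the dimension and on the form of the score.

**Theorem 5.1.** *For all $n,M$, a one-layer Strassen Transformer of constant size solves $\mathrm{Ret}_2[n,M]$ with $O(1)$ bits. The same holds in every fixed dimension if the score is replaced by $-\|u+z_k-v\|^2$.*

*Proof.* One head can select the last candidate maximizing any expression
$$F(u)\cdot F'(z_k)+G(v)\cdot G'(z_k).\tag{8}$$
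Indeed, include these functions in the embedding, and set
$$f_0=\lambda(F(u),0,0),\qquad g_*=\lambda(0,G(v),1),\qquad h_k=(F'(z_k),G'(z_k),A+\varepsilon k).$$
Let all other $g_\ell,h_k$ be zero. Choose $\varepsilon>0$ small, then $A$ large, and then $\lambda$ large. The desired pair $(*,k)$ receives as large a fraction of the weight as we wish.

Up to terms independent of $k$, the translation score is $-\|z_k\|^2-2u\cdot z_k+2v\cdot z_k$. This has the form (8).

For $\mathrm{Ret}_2$, if $u_2v_1\ne0$, the score of $z=(z_1,z_2)$ is
$$u_2v_1\Big(\frac{u_1}{u_2}z_1+\frac{v_2}{v_1}z_2\Big).$$
The bracket has the form (8), where undefined ratios are set to zero. Two heads maximize the bracket and its negative. If $u_2v_1=0$, the score is a positive multiple of one of $z_1,-z_1,z_2,-z_2,0$. Five more heads cover these cases.

The signs of $u_1,u_2,v_1,v_2$ determine which head is correct. The signs of $u$ are stored at token $0$, and each head returns the signs of $v$ with its selected label. The MLP now computes a fixed function on small neighborhoods of a fixed finite set, which takes constant size. ∎

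## 6 Future Directions and Limitations

Our two polynomial lower bounds cover different regimes. Theorem 3.2 allows infinite precision, but its integers are very large because the proof uses Ramsey's theorem. Theorem 3.7 uses short integers, but requires tolerance to small errors. For short integers and infinite precision together, we prove only that the size is unbounded. We do not know whether a polynomial bound holds there, or whether the exponent $1/2$ in Theorem 3.7 is optimal.

As in [12], our lower bounds concern one layer. A preceding layer could copy $v$ to token $0$ and make retrieval easy, so a separation at greater depth would need another task. It would also be interesting to classify all trilinear forms whose maximizers Strassen attention can retrieve. Finally, we have not tested whether the gap between translation scores and trilinear scores appears in training.
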